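\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathds{1}}

\begin{document}
\title{Explicit Frames of Linear Size for PhaseLift\\ with Noise Amplification $(\log\log n)^{O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

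\begin{abstract}
We construct, deterministically and in polynomial time, a Parseval frame of $O(n)$ vectors from whose intensities PhaseLift recovers every signal in $\CC^n$ up to a phase. The trace norm error of the lifted signal is at most $(\log\log n)^{O(1)}$ times the $\ell_1$ noise level. With $r^2n(\log\log n)^{O(1)}$ vectors, trace norm minimization recovers every Hermitian matrix of rank at most $r$. Both results rest on a new explicit construction of subspaces of $\ell_1^N$ with dimension $(1-o(1))N$ and distortion $(\log\log N)^{O(1)}$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and Main Result}
In phase retrieval one observes the intensities $|\langle a_k,x\rangle|^2$ of a signal $x\in\CC^n$ with respect to a frame $a_1,\dots,a_m$ and wants to find $x$ up to a phase.

Generic frames with about $4n$ vectors determine every signal \cite{BCE,CEHV}. PhaseLift \cite{CSV} makes the reconstruction tractable by searching for the matrix $xx^*$ among all positive semidefinite matrices. For $O(n)$ Gaussian vectors it succeeds with high probability for all signals at once, and it amplifies noise only by a constant factor \cite{CL}. Similar guarantees hold for matrices of low rank \cite{KKRT}. There are also recovery results for random frames with more structure, such as samples from designs \cite{GKK} and the polarization frames of \cite{ABFM}.

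Much less is known when no randomness is allowed. Linear inversion is possible with order $n^2$ vectors \cite{BBCE}. Bodmann and Hammen \cite{BH} use $6n-3$ explicit vectors, with error bounds that grow rapidly in $n$. Kech \cite{Kech} gave $5n-6$ explicit vectors for which PhaseLift recovers every signal. He proved that the error is at most proportional to the noise, and left open the estimation of the factor of proportionality. This raises the question whether an explicit frame of linear size can be as stable as a random one.

We show that it can, up to a power of $\log\log n$. Throughout, \emph{explicit} means computable by a deterministic algorithm in time polynomial in the dimension. A frame is \emph{Parseval} if $\sum_k a_ka_k^*=\id$, and $\|\cdot\|_1$ denotes the trace norm of a matrix.

\begin{theorem}\label{main}
There are absolute constants $C,c$ and, for every $n\ge4$, an explicit Parseval frame $a_1,\dots,a_m\in\CC^n$ with $m\le Cn$ such that
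\begin{align}\label{eqmain}
\|Y-xx^*\|_1\le C(\log\log n)^{c}\sum_{k=1}^m\Big|\langle a_k,Ya_k\rangle-|\langle a_k,x\rangle|^2\Big|
\end{align}
for all $x\in\CC^n$ and all positive semidefinite $n\times n$ matrices $Y$.
\end{theorem}
The frame is described in Section \ref{rec}, and the consequences for PhaseLift are stated in Corollary \ref{cornoise}.

Three comments put the theorem in context.
\begin{enumerate}
\item The order of $m$ is optimal. For any Parseval frame the sum in \eqref{eqmain} is at most $\|Y-xx^*\|_1$, so the estimate is optimal up to the factor $C(\log\log n)^c$.
\item The factor is tied to a well-known derandomization problem. By Kashin's theorem \cite{Kashin}, the $\ell_1$ and $\ell_2$ norms are proportional, up to a constant distortion, on random subspaces of $\R^N$ of proportional dimension. The best explicit construction known to us, due to Guruswami, Lee and Razborov \cite{GLR}, has distortion $(\log N)^{O(\log\log\log N)}$. Any frame as in Theorem \ref{main} improves on this bound (Proposition \ref{converse}). Our main technical result, Theorem \ref{sections}, lowers it to $(\log\log N)^{O(1)}$.
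\item The result is asymptotic. The constants are large and have not been optimized: the proof gives $c=297$, and the frame has many more than $5n-6$ vectors. We do not know how to remove the factor $(\log\log n)^c$.
\end{enumerate}

The construction also applies to matrices of higher rank. With $r^2n(\log\log n)^{O(1)}$ explicit vectors, every Hermitian matrix of rank at most $r$ is recovered by trace norm minimization. For an arbitrary Hermitian matrix and noiseless data, the trace norm error is at most four times that of the best rank $r$ approximation (Corollary \ref{corrank}). This number of vectors is close to the optimal order $rn$ only when $r$ is small.

Section \ref{stab} treats noisy data and the limits of what can be achieved. The longer proofs are collected in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}
Logarithms are to base $2$. For vectors $\|\cdot\|_p$ is the $\ell_p$ norm, and for matrices it is the Schatten $p$-norm, so that $\|\cdot\|_\infty$ is the operator norm. We write $H(n)$ for the Hermitian $n\times n$ matrices. For $X\in H(n)$ with singular values $s_1(X)\ge s_2(X)\ge\dots$ we set $\sigma_r(X):=\sum_{i>r}s_i(X)$.

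An explicit subspace is given by linear equations over $\mathbb{Q}(\mathrm{i})$ that are computable in polynomial time. The entries of an explicit frame can be computed to $b$ bits in time polynomial in $n$ and $b$.

A frame $a_1,\dots,a_m$ defines the measurement
\begin{align*}
M:H(n)\to\R^m,\qquad M(X):=(a_k^*Xa_k)_{k=1}^m.
\end{align*}
If the frame is Parseval, the entries of $M(X)$ sum to $\tr X$. Splitting $X$ into its positive and negative parts then gives
\begin{align}\label{parseval}
|\tr X|\le\|M(X)\|_1\le\|X\|_1.
\end{align}
As in \cite{Kech}, $M$ is called \emph{$r$-complete} if it distinguishes each positive semidefinite matrix of rank at most $r$ from all other positive semidefinite matrices.

\begin{definition}(Distortion.)
The distortion of a nonzero subspace $E$ of $\CC^N$ or $\R^N$ is
\begin{align*}
\Delta(E):=\max_{x\in E\setminus\{0\}}\frac{\sqrt N\,\|x\|_2}{\|x\|_1}.
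\end{align*}
We set $\Delta(\{0\}):=1$.
\end{definition}
\begin{remark}
Complexifying a real subspace, or regarding a subspace of $\CC^N$ as a subspace of $\R^{2N}$, increases the distortion by a factor of at most $\sqrt2$. If $E\subseteq\CC^{N'}$ and $N\le N'$, then passing to $E\cap\CC^N\subseteq\CC^N$ increases neither the distortion nor the codimension. The same holds over $\R$.
\end{remark}

We rely on five results from the literature. The first one is needed only in a dimension much smaller than $n$.

\begin{fact}(Guruswami, Lee and Razborov \cite{GLR}.)\label{fGLR}
There are explicit subspaces of $\R^N$ with dimension $(1-o(1))N$ and distortion $(\log N)^{O(\log\log\log N)}$.
\end{fact}

\begin{fact}(Extractors; Raz, Reingold and Vadhan \cite{RRV}.)\label{fext}
There is a constant $c_0\ge1$ with the following property. Let $0<\varepsilon\le1/2$, and let $\nu,k,d,h$ be integers with
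\begin{align*}
\nu\ge2,\qquad 0\le k\le\nu,\qquad d\ge c_0\log^4(\nu/\varepsilon),\qquad 2\log(1/\varepsilon)+c_0\le h\le d.
\end{align*}
Then there is a map $\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^d\to\{0,1\}^{k+d-h}$, computable in time polynomial in $\nu$ and $d$, such that
\begin{align*}
\left|\,\mathbb{P}\big(\mathrm{Ext}(v,\sigma)\in A\big)-\frac{|A|}{2^{k+d-h}}\right|\le\varepsilon\qquad\text{for all }A\subseteq\{0,1\}^{k+d-h}
\end{align*}
whenever $v$ takes no value with probability above $2^{-k}$ and the seed $\sigma$ is uniform and independent of $v$.
\end{fact}
The freedom in $d$ and $h$ comes from appending unused seed bits to the output and discarding surplus output bits. For $k\le h$ the output can consist of seed bits alone.

\begin{fact}(Gauss sums and Weil's bound; Chapter 5 of \cite{LN}.)\label{fweil}
Let $p$ be a prime and let $\psi$ be a multiplicative character of $\F_p$ of order $q>1$, with $\psi(0):=0$. There is a number $\tau(\psi)$ of modulus $\sqrt p$ such that
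\begin{align*}
\sum_{\xi\in\F_p}\psi(\xi)e^{2\pi\mathrm{i}\xi k/p}=\tau(\psi)\overline{\psi}(k)\qquad\text{for all }k\in\F_p.
\end{align*}
If a monic polynomial $f\in\F_p[X]$ has at most four distinct roots in its splitting field and is not a $q$-th power, then $|\sum_{i\in\F_p}\psi(f(i))|\le3\sqrt p$.
\end{fact}

\begin{fact}(Kernels of lossless expanders \cite{CRVW,BGIKS}.)\label{fnsp}
There is a constant $\delta\in(0,1)$ such that for every power of two $N$ there is an explicit subspace $F\subseteq\CC^N$ of codimension at most $N/4$ with
\begin{align*}
\sum_{i\in S}|y_i|\le\tfrac12\|y\|_1\qquad\text{for all }y\in F\text{ and all }S\text{ with }|S|\le\delta N.
\end{align*}
\end{fact}
Here $F$ is the kernel of the adjacency matrix of an unbalanced expander from \cite{CRVW}. The inequality is proved for real vectors in \cite{BGIKS}, and the complex case follows by averaging over the vectors $\operatorname{Re}(e^{\mathrm{i}\varphi}y)$. The letter $\delta$ denotes this constant from now on.

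\begin{fact}(Sparse mixing matrices; Batson, Spielman and Srivastava \cite{BSS}.)\label{fbss}
Let $J$ be the $N\times N$ matrix of ones and let $0<\lambda<1$. There is an explicit symmetric matrix $P$ with nonnegative entries, row sums one and $O(N/\lambda^2)$ nonzero entries such that $\|P-J/N\|_\infty\le\lambda$.
\end{fact}
Indeed, sparsifying the complete graph gives a weighted graph with $O(N/\lambda^2)$ edges whose Laplacian $L$ satisfies $(1-\lambda)(\id-J/N)\le L\le\id-J/N$, and one takes $P:=\id-L$. We call such a matrix \emph{$\lambda$-mixing}.

\section{Reconstruction of Signals and Low-Rank Matrices}\label{rec}
Everything in this section is built on the following subspaces.

\begin{theorem}(Explicit almost Euclidean subspaces.)\label{sections}
For $N\ge4$ there are explicit subspaces $E_N\subseteq\CC^N$ with
\begin{align*}
\dim E_N=(1-o(1))N\qquad\text{and}\qquad\Delta(E_N)=O\big((\log\log N)^{33}\big).
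\end{align*}
The same holds for $\R^N$.
\end{theorem}
We prove this in Section \ref{proofsections}.

\begin{remark}
Besides \cite{GLR}, the closest earlier result is that of Indyk \cite{Indyk}, who achieves distortion $1+o(1)$ with dimension $N/2^{(\log\log N)^{O(1)}}$. Constant distortion and proportional dimension can be had with $N^{\gamma}$ random bits for any fixed $\gamma>0$ \cite{GLW,IS}.

From \cite{Indyk} we take the idea of distributing coordinates into cells by an extractor, and from \cite{GLR} the idea of imposing local constraints at about $\log\log N$ scales. In those papers each scale spreads a vector somewhat further and passes it to the next, so the losses multiply. Here the part of a vector that belongs to one scale is flattened completely in a single step, so the losses add.
\end{remark}

\begin{definition}(Spread isometry.)
Let $K\ge1$. An isometry $W:\CC^n\to\CC^N$ is $K$-spread if for every unit vector $x$ we have $\|Wx\|_1\ge\sqrt N/K$, and at least $\delta N$ entries of $Wx$ have modulus at least $1/(K\sqrt N)$.
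\end{definition}

\begin{corollary}\label{corspread}
For every $n\ge4$ there is an explicit $K$-spread isometry $W:\CC^n\to\CC^N$ with $N<4n$ and $K=O((\log\log n)^{33})$.
\end{corollary}
\begin{proof}
Let $N$ be the power of two with $2n\le N<4n$. Take $E:=E_N$ from Theorem \ref{sections}, except for the finitely many $N$ for which its codimension exceeds $N/4$; for these take $E:=\CC^N$. Let $K/2=O((\log\log n)^{33})$ be an upper bound for $\Delta(E)$, and let $F$ be as in Fact \ref{fnsp}. Then $\dim(E\cap F)\ge n$, and Gaussian elimination followed by the Gram--Schmidt process yields an isometry $W$ with range in $E\cap F$.

A unit vector $y$ in this range has $\|y\|_1\ge2\sqrt N/K$. Its entries of modulus below $1/(K\sqrt N)$ contribute less than $\|y\|_1/2$ to this norm. By Fact \ref{fnsp} there are more than $\delta N$ other entries.
\end{proof}

We now turn $W$ into a frame by polarization along a graph, as in \cite{ABFM}. Let $f_i:=W^*e_i$ for $i=1,\dots,N$, where $e_i$ is the standard basis, and let $P$ be $\lambda$-mixing. The frame $\Phi(W,P)$ consists of the vectors
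\begin{align}\label{frame}
\frac{f_i}{\sqrt2}\quad(1\le i\le N),\qquad\quad\frac{\sqrt{P_{ij}}}{4}\,(f_i+\zeta f_j)\quad(P_{ij}>0,\ \zeta^4=1),
\end{align}
where the pairs $(i,j)$ are ordered. It has $O(N/\lambda^2)$ elements. It is Parseval because $\sum_if_if_i^*=\id$ and $\sum_\zeta(f_i+\zeta f_j)(f_i+\zeta f_j)^*=4(f_if_i^*+f_jf_j^*)$.

For phase retrieval a constant value of $\lambda$ is enough, however large $K$ is.

\begin{theorem}(Phase retrieval.)\label{thmphase}
Let $n\ge2$, let $W$ be $K$-spread and let $P$ be $\lambda$-mixing with $\lambda\le\delta/32$. Then the measurement $M$ of $\Phi(W,P)$ satisfies
\begin{align*}
\|Y-xx^*\|_1\le C_1K^9\,\|M(Y)-M(xx^*)\|_1
\end{align*}
for all $x\in\CC^n$ and all $Y\ge0$, where $C_1$ is an absolute constant.
\end{theorem}
The proof is in Section \ref{proofphase}. Theorem \ref{main} follows by taking $W$ from Corollary \ref{corspread} and $P$ from Fact \ref{fbss} with $\lambda=\delta/32$.

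With a smaller $\lambda$ the same frames handle higher ranks, and positivity is no longer needed. Consider the program
\begin{gather}\label{nuc}
\text{minimize }\|Y\|_1\quad\text{subject to }Y\in H(n),\ \|M(Y)-b\|_1\le\epsilon.
\end{gather}

\begin{theorem}(Low-rank matrices.)\label{thmrank}
Let $1\le r\le n$, let $W$ be $K$-spread and let $P$ be $\lambda$-mixing with $\lambda\le1/(4rK^2)$. Then the measurement $M$ of $\Phi(W,P)$ is $r$-complete. Moreover, if $X\in H(n)$ and $\|M(X)-b\|_1\le\epsilon$, then every minimizer $Y$ of \eqref{nuc} satisfies
\begin{align*}
\|Y-X\|_1\le4\sigma_r(X)+32rK^2\epsilon.
\end{align*}
\end{theorem}
The proof is in Section \ref{proofrank}. Inserting Corollary \ref{corspread} and Fact \ref{fbss} gives the following.

\begin{corollary}\label{corrank}
For $n\ge4$ and $1\le r\le n$ there is an explicit Parseval frame of $O(r^2n(\log\log n)^{132})$ vectors with $r$-complete measurement $M$ and the following property. If $X\in H(n)$ and $\|M(X)-b\|_1\le\epsilon$, then every minimizer $Y$ of \eqref{nuc} satisfies
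\begin{align*}
\|Y-X\|_1\le4\sigma_r(X)+O\big(r(\log\log n)^{66}\big)\,\epsilon.
\end{align*}
\end{corollary}

\section{Stability}\label{stab}
Suppose that the intensities of $x$ are observed with an error of size at most $\epsilon$ in the $\ell_p$ norm, where $p\in\{1,2\}$. Given the data $b$, PhaseLift solves
\begin{gather}\label{sdp}
\text{minimize }\tr Y\quad\text{subject to }Y\ge0,\ \|M(Y)-b\|_p\le\epsilon.
\end{gather}

\begin{corollary}(PhaseLift with noise.)\label{cornoise}
Let $M$ be the measurement of the frame in Theorem \ref{main} and put $\Lambda:=C(\log\log n)^c$. If $\|M(xx^*)-b\|_p\le\epsilon$, then every feasible point $Y$ of \eqref{sdp} satisfies
\begin{align*}
\|Y-xx^*\|_2\le\|Y-xx^*\|_1\le
\begin{cases}
2\Lambda\epsilon&\text{if }p=1,\\
2\Lambda\sqrt{Cn}\,\epsilon&\text{if }p=2.
\end{cases}
\end{align*}
In particular, $xx^*$ is the only feasible point when $\epsilon=0$.
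\end{corollary}
\begin{proof}
We have $\|M(Y)-M(xx^*)\|_p\le2\epsilon$. Apply \eqref{eqmain}, together with the Cauchy--Schwarz inequality if $p=2$.
\end{proof}

\begin{remark}
The case $p=2$ bounds the stability constant $C_M$ of \cite{Kech}, for our frames, by $\sqrt n(\log\log n)^{O(1)}$. The factor $\sqrt n$ is unavoidable for Parseval frames. Such frames satisfy $\|a_k\|_2\le1$ and $\sum_k\|a_k\|_2^2=n$, so a uniformly distributed unit vector $x$ has
\begin{align*}
\mathbb{E}\,\|M(xx^*)\|_2^2=\frac{2}{n(n+1)}\sum_k\|a_k\|_2^4\le\frac2n.
\end{align*}
Thus for some unit vector $x$, the program with $b=M(xx^*)$ and $\epsilon=\sqrt{2/n}$ returns $Y=0$. The error is then $\sqrt{n/2}\,\epsilon$.
\end{remark}

The next observation shows that almost Euclidean subspaces cannot be avoided. In particular, a version of Theorem \ref{main} with $c=0$ would give subspaces of proportional dimension and constant distortion by a deterministic polynomial-time algorithm.

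\begin{proposition}\label{converse}
Let $n\ge2$ and let $a_1,\dots,a_m\in\CC^n$ be a Parseval frame such that $\|Y-X\|_1\le\Lambda\|M(Y)-M(X)\|_1$ for all positive semidefinite $X,Y$ of rank one. Then the range of $A:x\mapsto(a_k^*x)_k$ has distortion at most $\Lambda m/(n-1)$.
\end{proposition}
\begin{proof}
The map $A$ is an isometry. Let $x$ be a unit vector and let $S$ index the $n-2$ entries of $Ax$ of largest modulus. All other entries have modulus at most $\|Ax\|_1/(n-1)$. Choose a unit vector $z\perp x$ such that $Az$ vanishes on $S$. The matrices $Y:=(x+z)(x+z)^*$ and $X:=(x-z)(x-z)^*$ satisfy
\begin{align*}
4=\|Y-X\|_1\le4\Lambda\sum_{k\notin S}|(Ax)_k|\,|(Az)_k|\le4\Lambda\sqrt m\,\frac{\|Ax\|_1}{n-1}.
\end{align*}
Hence $\sqrt m/\|Ax\|_1\le\Lambda m/(n-1)$.
\end{proof}

\section{Technical Appendix}\label{proofs}

\subsection{Proof of Theorem \ref{sections}}\label{proofsections}
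To bound $\|x\|_1$ from below on a subspace $E$, it is enough to find a vector of small $\ell_4$ norm that correlates with $x$. We start from some vector that correlates with $x$ and change it by elements of $E^\perp$. The first lemma does this for very sparse vectors. Flattening by fourth moment estimates is a classical device, see for instance \cite{AL}.

\begin{lemma}(Flattening sparse vectors.)\label{flat}
Let $p$ be a prime, let $2\le t<p$ be an integer and let $Q$ be a set with $|Q|\le tp$. In time polynomial in $p$ one can compute fewer than $p$ vectors over $\mathbb{Q}(\mathrm{i})$ whose span $R\subseteq\CC^Q$ has the following property. For every $y\in\CC^Q$ with at most $p^{1/4}$ nonzero entries there is $u\in y+R$ with
\begin{align*}
\|u\|_4\le4t\,(tp)^{-1/4}\|y\|_2.
\end{align*}
\end{lemma}
\begin{proof}
We may assume $Q=\{1,\dots,t\}\times\F_p$. For a smaller set one extends $y$ by zeros and afterwards restricts $u$ and $R$ to that set.

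\textbf{Step 1.} Let $\psi$ be a nontrivial multiplicative character and let $z\in\CC^{\F_p}$ have at most $p^{1/4}$ nonzero entries. We claim that
\begin{align}\label{fourth}
\sum_{i\in\F_p}\Big|\sum_{j\in\F_p}z_j\psi(i-j)\Big|^4\le6p\|z\|_2^4.
\end{align}
After expanding, the coefficient of $z_{j_1}z_{j_2}\overline{z}_{j_3}\overline{z}_{j_4}$ is $\sum_i\psi(f(i))$ with
\begin{align*}
f(X)=(X-j_1)(X-j_2)(X-j_3)^{p-2}(X-j_4)^{p-2}.
\end{align*}
Suppose that one of the four indices differs from the other three. Then $f$ has a root of multiplicity $1$ or $p-2$, which is coprime to the order of $\psi$. By Fact \ref{fweil} these terms contribute at most $3\sqrt p\|z\|_1^4\le3p\|z\|_2^4$.

In every other term the indices form two equal pairs, in one of three ways. Bounding the coefficient by $p$, we see that these terms also contribute at most $3p\|z\|_2^4$. This proves \eqref{fourth}.

\textbf{Step 2.} Choose distinct multiplicative characters $\chi_1,\dots,\chi_t$. For $\xi\in\F_p\setminus\{0\}$ define $r_\xi\in\CC^Q$ by
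\begin{align*}
r_\xi(a,i):=\chi_a(\xi)e^{2\pi\mathrm{i}\xi i/p}.
\end{align*}
Let $\tilde r_\xi$ be a vector over $\mathbb{Q}(\mathrm{i})$ with $\|\tilde r_\xi-r_\xi\|_\infty\le1/p$, and let $R$ be the span of the $\tilde r_\xi$. Given $y$, set
\begin{align*}
c_\xi:=\frac1p\,r_\xi^*y,\qquad u:=y-\sum_\xi c_\xi\tilde r_\xi,\qquad u':=y-\sum_\xi c_\xi r_\xi.
\end{align*}
Since $\sum_\xi|c_\xi|\le\|y\|_1$, we have $\|u-u'\|_\infty\le\|y\|_1/p$.

Put $\psi_{ab}:=\chi_a\overline{\chi}_b$. By Fact \ref{fweil},
\begin{align*}
\frac1p\sum_{\xi\ne0}r_\xi(a,i)\overline{r_\xi(b,j)}=
\begin{cases}
1-1/p&\text{if }a=b,\ i=j,\\
-1/p&\text{if }a=b,\ i\ne j,\\
p^{-1}\tau(\psi_{ab})\overline{\psi}_{ab}(i-j)&\text{if }a\ne b.
\end{cases}
\end{align*}
The term $y(a,i)$ in $u'(a,i)$ therefore cancels, and we obtain
\begin{align*}
|u(a,i)|\le\frac{2\|y\|_1}{p}+\frac1{\sqrt p}\sum_{b\ne a}\Big|\sum_jy(b,j)\overline{\psi}_{ab}(i-j)\Big|.
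\end{align*}
Now use $\|y\|_1\le p^{1/8}\|y\|_2$ and \eqref{fourth}. For each $a$ this gives
\begin{align*}
\|u(a,\cdot)\|_4\le2p^{-5/8}\|y\|_2+2p^{-1/4}\sum_b\|y(b,\cdot)\|_2\le4\sqrt t\,p^{-1/4}\|y\|_2.
\end{align*}
Summing the fourth powers over the $t$ values of $a$ completes the proof.
\end{proof}

The next proposition is the core of the paper. It lifts a subspace from dimension $2^d$ to a far larger dimension, and it loses only a fixed power in the distortion. The position inside a short block serves as the seed of an extractor, much as the short register does in the zig-zag product \cite{RVW}.

\begin{proposition}(Lifting.)\label{lift}
Let $\nu\ge2$ and $d$ be integers, let $N=2^{\nu+d}$, and let $T$ be a power of two with
\begin{align}\label{hyp}
T\ge\max\{16,\ 2^{c_0},\ 9\log\nu\},\qquad d\ge c_0\log^4(\nu T^4).
\end{align}
Let $E_0\subseteq\CC^{2^d}$ have codimension at most $\eta2^d$ and distortion at most $T$. From equations for $E_0$ one can compute, in time polynomial in $N$ and in their length, equations for a subspace $E\subseteq\CC^N$ with
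\begin{align*}
\operatorname{codim}E\le(\eta+2/T)N\qquad\text{and}\qquad\Delta(E)\le T^{33}.
\end{align*}
\end{proposition}
\begin{proof}
We index the coordinates by pairs $(v,\sigma)\in\{0,1\}^\nu\times\{0,1\}^d$ and call $x_v:=x(v,\cdot)$ a block of $x$. The subspace is defined in Step 1. In Step 2 we attach a test vector to each $x\in E$. It is cut into sparse pieces in Step 3, and the pieces are flattened in Step 4.

\textbf{Step 1.} Define integers
\begin{align*}
g_0:=60\log T,\qquad g_j:=\min\{\nu,\lfloor7g_{j-1}/6\rfloor\},
\end{align*}
and stop at the first index $\ell\ge0$ with $g_\ell\ge\nu$. Since $g_0\ge12$, we have $g_j\ge\frac{13}{12}g_{j-1}$ for $1\le j<\ell$. If $\ell\ge1$, it follows that $\nu>g_{\ell-1}\ge(13/12)^\ell$. Hence $\ell\le9\log\nu\le T$.

For $j=1,\dots,\ell$ let $\mathrm{Ext}_j$ be the map of Fact \ref{fext} with
\begin{align*}
k=\nu-g_j,\qquad\varepsilon=T^{-4},\qquad h=9\log T.
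\end{align*}
These values are allowed by \eqref{hyp}. Call the fibres of $\mathrm{Ext}_j$, empty ones included, the \emph{cells of level $j$}. They partition the coordinates, and there are $N/\beta_j$ of them, where
\begin{align*}
\beta_j:=2^{g_j}T^9.
\end{align*}
A cell of level $j$ is \emph{admissible} if it has at most $T^4\beta_j$ elements. At most a fraction $T^{-4}$ of the cells of each level are not admissible.

Let $t:=T^6$ and choose a prime $p_j$ with $2^{g_j}T^7\le p_j\le2^{g_j+1}T^7$. Then $t<p_j$ and
\begin{align}\label{tp}
tp_j\ge T^4\beta_j.
\end{align}
So Lemma \ref{flat} provides a subspace $R_{j,Q}\subseteq\CC^Q\subseteq\CC^N$ for each admissible cell $Q$ of level $j$. We define
\begin{align*}
E:=\{x\in\CC^N:\ x_v\in E_0\text{ for all }v,\ \ x\perp R_{j,Q}\text{ for all }j\text{ and all admissible }Q\text{ of level }j\}.
\end{align*}
The conditions on the blocks have rank at most $\eta N$. Level $j$ adds at most $p_jN/\beta_j\le2N/T^2$ equations. As $\ell\le T$, the codimension is as claimed. If $\ell\ge1$, then $T^{60}<2^\nu$, so $p_j\le N^2$ and the construction takes polynomial time.

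\textbf{Step 2.} Let $x\in E$ be a unit vector. Then $\mu(v):=\|x_v\|_2^2$ is a probability distribution on $\{0,1\}^\nu$. Let $w\in\CC^N$ have the same phases as $x$, arbitrary where $x$ vanishes, and moduli given by
\begin{align*}
|w(v,\sigma)|^2=2^{-d}\mu(v).
\end{align*}
Thus $|w|^2$ is exactly the product of $\mu$ and the uniform distribution on seeds. Since every block of $x$ lies in $E_0$,
\begin{align}\label{corr}
w^*x=\sum_v2^{-d/2}\sqrt{\mu(v)}\,\|x_v\|_1\ge\frac1T\sum_v\mu(v)=\frac1T.
\end{align}

Because $g_\ell\ge\nu$, the sets
\begin{align*}
S_0:=\{v:\mu(v)\le2^{g_0-\nu}\},\qquad S_j:=\{v:2^{g_{j-1}-\nu}<\mu(v)\le2^{g_j-\nu}\}\quad(1\le j\le\ell)
\end{align*}
partition $\{0,1\}^\nu$. Let $w_j$ be the restriction of $w$ to $S_j\times\{0,1\}^d$, extended by zeros. The part $w_0$ is already flat:
\begin{align}\label{wzero}
\|w_0\|_4^4\le\|w_0\|_\infty^2\le T^{60}/N.
\end{align}

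\textbf{Step 3.} Fix $j\ge1$. The restriction of $\mu$ to $S_j$ has total mass at most one and values at most $2^{g_j-\nu}$. Since $2^\nu\cdot2^{g_j-\nu}\ge1$, it can be increased to a probability distribution $\mu_j$ on $\{0,1\}^\nu$ that obeys the same pointwise bound. Let $\pi_j(Q)$ be the mass of the cell $Q$ under the product of $\mu_j$ and the uniform distribution on seeds. By Fact \ref{fext}, the $\pi_j$-mass of any collection of cells of level $j$ exceeds its share of those cells by at most $T^{-4}$.

We apply this to two collections. The inadmissible cells have total mass at most $2T^{-4}$. The cells with $\pi_j(Q)>2\beta_j/N$ have a share of at most half their total mass, so this mass is also at most $2T^{-4}$. Call the remaining cells \emph{good}, and let $y_{j,Q}$ be the restriction of $w_j$ to a good cell $Q$. We obtain a decomposition
\begin{align}\label{decomp}
w=w_0+e+\sum_{j=1}^\ell\ \sum_{Q\text{ good}}y_{j,Q}.
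\end{align}
The vectors $w_j$ have disjoint supports, and the squared norm of $w_j$ on a cell $Q$ is at most $\pi_j(Q)$. Hence the remainder satisfies
\begin{align}\label{err}
\|e\|_2^2\le4\ell T^{-4}\le4T^{-3}\le(2T)^{-2}.
\end{align}

Each piece has $\|y_{j,Q}\|_2^2\le2\beta_j/N$, while each of its nonzero entries has squared modulus greater than $2^{g_{j-1}}/N$. The number $s$ of these entries is therefore at most $2T^92^{g_j-g_{j-1}}$. Using $3g_j\le\frac72g_{j-1}$, we find
\begin{align*}
\frac{s^4}{p_j}\le16\,T^{29}\,2^{3g_j-4g_{j-1}}\le16\,T^{29}\,2^{-g_0/2}=\frac{16}{T}\le1.
\end{align*}
So Lemma \ref{flat} applies to every $y_{j,Q}$.

\textbf{Step 4.} Let $u_{j,Q}\in y_{j,Q}+R_{j,Q}$ be the vector given by Lemma \ref{flat}, and let $u_j$ be the sum of these vectors over the good cells of level $j$. The summands have disjoint supports. With \eqref{tp} we get
\begin{align*}
\|u_j\|_4^4\le\frac{(4t)^4}{tp_j}\sum_{Q\text{ good}}\|y_{j,Q}\|_2^4\le\frac{(4t)^4}{T^4\beta_j}\cdot\frac{2\beta_j}{N}\,\|w_j\|_2^2\le\frac{t^4}{N}.
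\end{align*}
Together with \eqref{wzero}, this shows that $u:=w_0+\sum_{j=1}^\ell u_j$ satisfies
\begin{align*}
\|u\|_4\le(T^{15}+\ell T^6)N^{-1/4}\le2T^{15}N^{-1/4}.
\end{align*}

By \eqref{decomp}, the vector $w-e-u$ lies in the sum of the spaces $R_{j,Q}$ and is thus orthogonal to $x$. H\"older's inequality gives $\|x\|_{4/3}\le\|x\|_1^{1/2}\|x\|_2^{1/2}=\|x\|_1^{1/2}$. From \eqref{corr} and \eqref{err} we conclude that
\begin{align*}
\frac1T\le|e^*x|+|u^*x|\le\frac1{2T}+\|u\|_4\|x\|_{4/3}\le\frac1{2T}+2T^{15}N^{-1/4}\|x\|_1^{1/2}.
\end{align*}
Hence $\|x\|_1\ge\sqrt N/(16T^{32})\ge\sqrt N/T^{33}$.
\end{proof}

Theorem \ref{sections} follows by lifting twice.
\begin{proof}
By the remark after the definition of distortion, it is enough to treat complex subspaces and large powers of two $N$. Put
\begin{align*}
d:=\lceil(\log\log N)^5\rceil,\qquad\nu:=\log N-d.
\end{align*}
For large $N$, every power of two $T$ with
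\begin{align}\label{range}
9\log\log N\le T\le\log N
\end{align}
satisfies \eqref{hyp}, because $c_0\log^4(\nu T^4)\le c_0(5\log\log N)^4\le d$.

First take $E_0\subseteq\CC^{2^d}$ to be the complexification of the subspace in Fact \ref{fGLR}. Its distortion is $d^{O(\log\log d)}$, which is at most $2^{(\log d)^2}$ for large $N$. Let $T$ be the least power of two that is at least $2^{(\log d)^2}$. Then $d\le T\le2^{O((\log\log\log N)^2)}$, so \eqref{range} holds for large $N$. Proposition \ref{lift} gives explicit subspaces of codimension $o(N)$ and distortion at most $T^{33}\le(\log N)^{1/5}$, for all large powers of two $N$.

Now take $E_0\subseteq\CC^{2^d}$ from this new family. Its codimension is $o(2^d)$ and its distortion is at most $d^{1/5}\le9\log\log N$. Apply Proposition \ref{lift} with the least power of two $T\ge9\log\log N$. The resulting subspace has codimension $o(N)$ and distortion at most $(18\log\log N)^{33}$.
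\end{proof}

\subsection{Proof of Theorem \ref{thmphase}}\label{proofphase}
For $Z\in H(n)$ write $\tilde Z:=WZW^*$, so that $\tilde Z_{ij}=f_i^*Zf_j$. The first group of vectors in \eqref{frame} measures the numbers $\tilde Z_{ii}/2$. The four vectors $a_\zeta$ attached to a pair $(i,j)$ satisfy the polarization identity
\begin{align*}
\sum_{\zeta^4=1}\overline{\zeta}\,a_\zeta^*Za_\zeta=\tfrac14P_{ij}\tilde Z_{ij}.
\end{align*}
Consequently
\begin{align}\label{polar}
\Gamma(Z):=\sum_i|\tilde Z_{ii}|+\sum_{i,j}P_{ij}|\tilde Z_{ij}|\le4\|M(Z)\|_1.
\end{align}

We use the abbreviations
\begin{align*}
\beta:=\frac2{\sqrt\delta},\qquad\gamma:=\frac{\delta^2}{512},\qquad\theta:=\frac1{2\beta K^3}.
\end{align*}
The following lemma says that two orthogonal signals look linearly independent on a constant share of the pairs $(i,j)$, weighted by $P$.

\begin{lemma}\label{wedge}
Let $W$ and $P$ be as in Theorem \ref{thmphase}, let $x,z\in\CC^n$ be orthonormal, and put $\rho_i:=\sqrt N\,((Wx)_i,(Wz)_i)\in\CC^2$. Then there are sets $A,B\subseteq\{1,\dots,N\}$ such that
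\begin{itemize}
\item[1.] $\|\rho_i\|_2\le\beta$ for all $i\in A\cup B$,
\item[2.] $|\det(\rho_i,\rho_j)|\ge\theta$ for all $i\in A$ and $j\in B$,
\item[3.] $\sum_{i\in A,\,j\in B}P_{ij}\ge\gamma N$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G:=\{i:1/K\le\|\rho_i\|_2\le\beta\}$, and write $\hat\rho_i:=\rho_i/\|\rho_i\|_2$ for $i\in G$. For a unit vector $\omega\in\CC^2$, the numbers $\det(\rho_i,\omega)$ are the entries of $\sqrt N\,W(\omega_2x-\omega_1z)$. At least $\delta N$ of them have modulus at least $1/K$. Since $\sum_i\|\rho_i\|_2^2=2N$, at most $\delta N/2$ indices have $\|\rho_i\|_2>\beta$. Therefore
\begin{align}\label{far}
\big|\{i\in G:|\det(\hat\rho_i,\omega)|\ge1/(\beta K)\}\big|\ge\delta N/2\qquad\text{for every unit vector }\omega.
\end{align}
In particular $|G|\ge\delta N/2$.

Let $b_i\in\R^3$ be the Bloch vector of $\hat\rho_i$, so that $\|b_i-b_j\|_2=2|\det(\hat\rho_i,\hat\rho_j)|$. Put $q:=\lceil\delta N/16\rceil$. For $l=1,2,3$ let $\alpha_l^-$ and $\alpha_l^+$ be the $q$-th smallest and the $q$-th largest among the $l$-th coordinates of the points $b_i$, $i\in G$. At most $6(q-1)<\delta N/2$ of these points lie outside the box $\prod_l[\alpha_l^-,\alpha_l^+]$, so the box contains some $b_{i_0}$.

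If all three sides of the box were shorter than $1/(\beta K)$, its diameter would be less than $2/(\beta K)$. This would contradict \eqref{far} for $\omega=\hat\rho_{i_0}$. Hence $\alpha_l^+-\alpha_l^-\ge1/(\beta K)$ for some $l$.

Let $A$ and $B$ consist of $q$ indices in $G$ with the smallest and the largest $l$-th coordinates, respectively. Property 1 holds by the definition of $G$. For $i\in A$ and $j\in B$ we have
\begin{align*}
|\det(\rho_i,\rho_j)|\ge\frac{\|b_i-b_j\|_2}{2K^2}\ge\theta.
\end{align*}
Finally, $\|P-J/N\|_\infty\le\delta/32$ implies
\begin{align*}
\sum_{i\in A,\,j\in B}P_{ij}\ge q\left(\frac qN-\frac\delta{32}\right)\ge\gamma N.
\end{align*}
\end{proof}

We can now prove Theorem \ref{thmphase}. The dual certificate in Step 1 is a graph Laplacian twisted by the signal. Such matrices were used for interferometric data in \cite{DJ}.
\begin{proof}
Write the lifted signal as $\kappa xx^*$ with $\|x\|_2=1$ and $\kappa\ge0$. Put $Z:=Y-\kappa xx^*$ and $\eta:=\|M(Z)\|_1$. With $\Pi:=\id-xx^*$ we decompose
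\begin{align*}
Z=\alpha xx^*+H+Y',\qquad H=\tau(xz^*+zx^*),\qquad Y'=\Pi Y\Pi\ge0,
\end{align*}
where $\alpha\in\R$, $\tau\ge0$, and $z$ is a unit vector orthogonal to $x$. We estimate the three terms in turn.

\textbf{Step 1.} Let $y:=\sqrt N\,Wx$ and $\Omega:=\{i:|y_i|\le\beta\}$. Define
\begin{align*}
c_{ij}:=\overline{y}_if_j-\overline{y}_jf_i,\qquad L:=\sum_{i,j\in\Omega}P_{ij}\,c_{ij}c_{ij}^*.
\end{align*}
Since $c_{ij}^*x=0$, we have $Lx=0$. Let $z'$ be any unit vector orthogonal to $x$ and apply Lemma \ref{wedge} to $x,z'$. Then $A,B\subseteq\Omega$ and $c_{ij}^*z'=\det(\rho_i,\rho_j)/\sqrt N$, so $(z')^*Lz'\ge\gamma\theta^2$. This proves $L\ge\gamma\theta^2\Pi$. It follows that
\begin{align*}
\gamma\theta^2\tr Y'\le\tr(LY')=\tr(LZ)\le\beta^2\sum_{i,j}P_{ij}\big(|\tilde Z_{ii}|+|\tilde Z_{jj}|+2|\tilde Z_{ij}|\big)=2\beta^2\,\Gamma(Z).
\end{align*}
By \eqref{polar} we obtain
\begin{align}\label{perp}
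\tr Y'\le\frac{8\beta^2}{\gamma\theta^2}\,\eta.
\end{align}

\textbf{Step 2.} Since $\tr Z=\alpha+\tr Y'$, the inequalities \eqref{parseval} give
\begin{align}\label{alpha}
|\alpha|\le\eta+\tr Y',\qquad\|M(H)\|_1\le\eta+|\alpha|+\tr Y'\le2(\eta+\tr Y').
\end{align}

\textbf{Step 3.} Apply Lemma \ref{wedge} to $x,z$. Computing the $2\times2$ principal minors of $\tilde H$ yields
\begin{align*}
|\tilde H_{ij}|^2-\tilde H_{ii}\tilde H_{jj}=\frac{\tau^2}{N^2}\,|\det(\rho_i,\rho_j)|^2.
\end{align*}
For $i\in A$ and $j\in B$ we therefore have $\tau\theta/N\le|\tilde H_{ij}|+\frac12(|\tilde H_{ii}|+|\tilde H_{jj}|)$. Multiply by $P_{ij}$ and sum. With \eqref{polar} and \eqref{alpha} this gives
\begin{align*}
\gamma\theta\tau\le\Gamma(H)\le8(\eta+\tr Y').
\end{align*}

As $\|H\|_1=2\tau$, the three estimates combine to
\begin{align*}
\|Z\|_1\le|\alpha|+2\tau+\tr Y'\le\left(2+\frac{16}{\gamma\theta}\right)\left(1+\frac{8\beta^2}{\gamma\theta^2}\right)\eta,
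\end{align*}
where we used \eqref{perp} in the last step. Since $\beta$ and $\gamma$ are absolute constants and $1/\theta=2\beta K^3$, the right-hand side is $O(K^9)\,\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thmrank}}\label{proofrank}
The argument combines Kashin's representation of vectors \cite{LV} with the sampling of matrix entries along an expander \cite{HSS,BJ}. It establishes a robust null space property, compare \cite{KKRT}.
\begin{proof}
Let $x\in\CC^n$ be a unit vector. The functional $Wv\mapsto x^*v$ on the range of $W$ has norm at most $K/\sqrt N$ with respect to $\|\cdot\|_1$. By the Hahn--Banach theorem there is $u\in\CC^N$ with $W^*u=x$ and $\|u\|_\infty\le K/\sqrt N$.

For $Z\in H(n)$ put $B:=\operatorname{diag}(u)^*\tilde Z\operatorname{diag}(u)$. Then $\|B\|_1\le K^2\|Z\|_1/N$ and $|B_{ij}|\le K^2|\tilde Z_{ij}|/N$. Moreover,
\begin{align*}
x^*Zx=\tr(JB)=N\tr(PB)+N\tr\big((J/N-P)B\big).
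\end{align*}
Using \eqref{polar} and maximizing over $x$, we get $\|Z\|_\infty\le4K^2\|M(Z)\|_1+\lambda K^2\|Z\|_1$. Since $\lambda\le1/(4rK^2)$, it follows that
\begin{align}\label{nsp}
\sum_{i\le r}s_i(Z)\le\tfrac14\|Z\|_1+4rK^2\|M(Z)\|_1.
\end{align}

Now let $X,Y\in H(n)$ satisfy $\|Y\|_1\le\|X\|_1$ and put $Z:=Y-X$. Mirsky's inequality for singular values \cite{Bhatia} gives
\begin{align*}
\|X\|_1\ge\|X+Z\|_1\ge\sum_i|s_i(X)-s_i(Z)|\ge\|X\|_1-2\sigma_r(X)+\|Z\|_1-2\sum_{i\le r}s_i(Z).
\end{align*}
Inserting \eqref{nsp} and rearranging, we find
\begin{align}\label{final}
\|Y-X\|_1\le4\sigma_r(X)+16rK^2\|M(Y)-M(X)\|_1.
\end{align}

If $X$ is feasible for \eqref{nuc} and $Y$ is a minimizer, then $\|Y\|_1\le\|X\|_1$ and $\|M(Y)-M(X)\|_1\le2\epsilon$. Thus \eqref{final} is the asserted error bound. If $X,Y\ge0$ and $M(X)=M(Y)$, then $\|Y\|_1=\tr Y=\tr X=\|X\|_1$ by \eqref{parseval}. When $X$ has rank at most $r$, inequality \eqref{final} forces $Y=X$. Hence $M$ is $r$-complete.
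\end{proof}

\end{document}
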